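# CLIENT PLACEMENT IN CYCWIN-FL: OPTIMAL CONVERGENCE EXPONENTS FOR OVERLAPPING WINDOWS UNDER LABEL SKEW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cycwin-FL runs FedAvg on $S$ clients drawn uniformly from a window of $B$ clients, which moves $N$ positions per round around a circle of $M$ clients. For $S<B$, its known rates after $T$ rounds are $\widetilde O(T^{-1})$ under the Polyak–Łojasiewicz (PL) condition and $O(T^{-1/2})$ for smooth non-convex objectives, even with exact gradients. We determine how far these rates can be improved by choosing where the clients sit on the circle. We assume that client losses are mixtures of a fixed number of class losses, that gradients are exact, and that the windows overlap and have fixed size, with $N\mid B$. The step size is any constant up to $1/(L\tau)$, for smoothness $L$ and $\tau$ local steps.

If $M$ is at least a suitable power of $T$, the best placement has worst-case rates $\widetilde\Theta(T^{-4/3})$ and $\Theta(T^{-4/7})$. For every $M$, our upper and lower bounds match for large $T$. In the PL case they match up to $\log^2T$, for condition numbers above a universal constant. Moreover, no population whose clients stay away from the average mixture admits guarantees better than $T^{-3/2}$ and $T^{-3/5}$. An explicit population attains these two exponents.

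## 1 INTRODUCTION

Federated averaging (FedAvg; McMahan et al., 2017) often runs on clients that become available in a repeating order. Cycwin-FL (Anonymous, 2027) models this with a window that slides around a circle of clients. For balanced schedules, its analysis has two sources of heterogeneity error. Differences inside a window create sampling noise, and differences between windows create drift. Noise is the leading term under the PL condition, and the resulting rates are those of ordinary stochastic gradient descent.

Both errors depend on which clients are neighbors. Putting similar clients together suppresses the noise, while alternating dissimilar clients suppresses the drift. Disjoint windows allow both at once, since one homogeneous group can be followed directly by a very different one. Overlapping windows do not: a window that travels from one kind of client to another must contain both on the way. We compute the cost of this conflict.

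### 1.1 Related work

Cho et al. (2023) analyze cyclic participation with disjoint groups (CyCP) and obtain $\widetilde O(T^{-2})$ when gradients are exact and groups are homogeneous or fully sampled. Anonymous (2027) allows overlap and sharpens the variance term. Both take the arrangement of clients as given. Crawshaw & Liu (2024) handle periodic participation with control variates, which changes the algorithm.

Stratified sampling reduces variance by grouping similar examples or clients (Zhao & Zhang, 2014; Fraboni et al., 2021). Data ordering reduces drift by keeping partial sums of gradients small (Mohtashami et al., 2022). Without sampling noise, herding attains the rates $\widetilde O(T^{-2})$ and $\widetilde O(T^{-2/3})$ (Lu et al., 2022), and the first exponent is optimal among permutation methods with constant step size (Cha et al., 2023). To our knowledge, these works do not address the conflict between stratification and ordering.

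We borrow several techniques. Our placement sorts along a space-filling curve, as in Platzman & Bartholdi (1989), and then herds groups of clients. Our upper bound uses blocks whose length is set by the step size, following Koloskova et al. (2024). Treating small, intermediate and large step sizes separately is standard in shuffling lower bounds (Safran & Shamir, 2020; Cha et al., 2023). Kim et al. (2025) place minimizers on a regular polygon to prove a lower bound; we use a polygon for an upper bound.

### 1.2 Contributions

Our results concern label-skewed clients, overlapping windows with $S<B$, and constant step sizes $\eta\le1/(L\tau)$. The rates below assume exact gradients and large $T$. The PL lower bounds also need a large enough condition number.

1. For $N\mid B$ and every population, we construct a placement that depends on the clients only through their class proportions. For large $M$, it achieves $\widetilde O(T^{-4/3})$ under the PL condition and $O(T^{-4/7})$ without it.
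2. We prove matching lower bounds, including the dependence on $M,B,N,S$ and the condition number. A single instance is hard for all placements, step sizes and numbers of local steps.
3. We prove lower bounds $T^{-3/2}$ and $T^{-3/5}$ for every population whose clients stay away from the average mixture, and we give an example attaining these exponents.

**Notations.** Norms are Euclidean, and $\operatorname{Var}W\triangleq\mathbb E\|W-\mathbb EW\|^2$. There are $D+1\ge2$ classes. The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c_D,C_D$ involve dependence on $D$ only. No constant or threshold depends on $M$.

## 2 CYCWIN-FL WITH A CHOSEN CLIENT PLACEMENT

### 2.1 Training protocol

A *population* consists of probability vectors $\pi_1,\dots,\pi_M\in\mathbb R^{D+1}$, with mean $\bar\pi$. Given class losses $f_1,\dots,f_{D+1}$, the local and global objectives are
$$F_m=\sum_j\pi_{m,j}f_j,\qquad F=\frac1M\sum_mF_m,\qquad F^*=\inf F.$$

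A *placement* assigns the clients bijectively to the positions $\mathbb Z/M\mathbb Z$. In round $t\ge0$, the window $\mathcal A_t$ holds the clients at positions $tN,\dots,tN+B-1$. (The stride $N$ is written $N_w$ by Anonymous, 2027.) The server draws a uniform $S$-subset $\mathcal S_t\subseteq\mathcal A_t$, independently of the past. Each selected client starts from $w_m^{t,0}=w_t$, and
$$w_m^{t,l+1}=w_m^{t,l}-\eta\hat\nabla F_m(w_m^{t,l})\quad(0\le l<\tau),\qquad w_{t+1}=\frac1S\sum_{m\in\mathcal S_t}w_m^{t,\tau}.$$
We write $h\triangleq\eta\tau$. The horizon $T$ need not be a multiple of the period.

Let $x_t$ and $X_t$ be the averages of $\pi_m-\bar\pi$ over $\mathcal A_t$ and $\mathcal S_t$, respectively. Define
$$v_t\triangleq\frac1B\sum_{m\in\mathcal A_t}\|\pi_m-\bar\pi-x_t\|^2,\qquad\omega\triangleq\frac{B-S}{S(B-1)}.$$
The $X_t$ are independent, with $\mathbb EX_t=x_t$ and $\operatorname{Var}X_t=\omega v_t$. We measure the noise and drift of a placement by
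$$\bar v\triangleq\frac1T\sum_{t<T}v_t,\qquad U\triangleq\max_I\Big\|\sum_{t\in I}x_t\Big\|,$$
where $I$ ranges over intervals of rounds in $[0,T)$.

### 2.2 Comparison with FedAvg and CyCP

For $B=M$, the protocol is FedAvg with uniform sampling, and placement has no effect. For $N=B$ and $B\mid M$, it is CyCP.

Consider two types of client, with $M/2$ of each and $2B\mid M$. Under CyCP, alternating pure groups gives $\bar v=0$ and $U\le1$. Lemma A.1 then yields the PL rate $\widetilde O(T^{-2})$ with exact gradients, for every $S$. If $N$ is instead a proper divisor of $B$ and $S<B$, Theorem 4.1 shows that no placement of these same clients guarantees better than $T^{-4/3}$.

## 3 CONVERGENCE ANALYSIS UNDER OPTIMIZED PLACEMENTS

We use schedules with $N\mid B$, which are balanced. The following lemma trades noise against drift through one parameter.

**Lemma 3.1 (Sorted runs in Steinitz order).** *Let $N\mid B$. For every population and all integers $K,T\ge1$, some placement satisfies*
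$$\bar v\lesssim B/K+(B/M)^\vartheta,\qquad U\lesssim K/N,\qquad\text{where }\vartheta\triangleq\min\{1,2/D\}.$$

The proof is in Appendix B.

**Assumption 1 (Smoothness).** Every $\nabla f_j$ is $L$-Lipschitz, and $F(w_0)-F^*\le\Delta$.

**Assumption 2 (Stochastic gradients).** Given the past, the stochastic gradients at each local step are unbiased, independent across clients, and of variance at most $\sigma^2$.

**Assumption 3 (Class heterogeneity).** $\|\nabla f_j(w)-\nabla F(w)\|\le G$ for all $j$ and $w$.

**Assumption 4 (Overlap and subsampling).** $1\le N<B\le M$ and $1\le S<B$.

Assumption 3 implies the window-heterogeneity assumption of Anonymous (2027), with $\alpha=G$ and $\gamma=2G$. Our rates are expressed through
$$\Psi(n)\triangleq\Big(\frac{\omega B}{N}\Big)^{2/3}\frac1{n^{4/3}}+\Big(\frac BM\Big)^{\vartheta}\frac\omega n,\qquad\mathcal E(n)\triangleq G^2\Psi(n)+\frac{\sigma^2}{\tau Sn}+\frac{G^2+\sigma^2}{n^2}.\tag{1}$$
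Under Assumption 4 we have $\omega B/N\ge B^{-2}$. Hence $\mathcal E(n)\le2G^2\Psi(n)$ when $\sigma=0$ and $n\ge B^2$.

### 3.1 Convergence rates for PL objectives

**Assumption 5 (PL condition).** $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ for all $w$, where $\kappa\triangleq L/\mu\ge1$.

**Theorem 3.1 (PL upper bound).** *Suppose Assumptions 1–5 hold, $N\mid B$, $T\ge2$ and $T\ge128\kappa\log T$. There is a placement, depending only on the population and on $B,N,S,T,\kappa$, for which $\eta=4\log T/(\mu\tau T)$ gives*
$$\mathbb EF(w_T)-F^*\le\frac\Delta{T^2}+C_D\frac{\log^2T}{\mu}\,\mathcal E(T/\kappa).$$

*Proof sketch.* With $n=T/\kappa$, the placement contributes $G^2(\omega\bar v/n+U^2/n^2)/\mu$, up to logarithms. Lemma 3.1 with $K\approx(\omega BN^2n)^{1/3}$ balances the two terms. Appendices A and B give the full proof.

Fix $B,D,\kappa$ and let $\sigma=0$. The bound is $\widetilde O(T^{-4/3}+M^{-\vartheta}T^{-1})$. It improves polynomially on $1/T$ whenever $M$ grows like a power of $T$. It reaches $T^{-4/3}$ at $M\ge T^{\max\{2,D\}/6}$, which is only $T^{1/3}$ for two or three classes. The same rate holds for $\sigma>0$ if $\tau\ge T^{1/3}$.

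### 3.2 Convergence rates for general smooth non-convex objectives

Write $\mathcal G_T\triangleq\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2$ and
$$\Phi_T\triangleq\Big(\frac{\omega B}N\Big)^{2/7}G^{6/7}\Big(\frac{L\Delta}T\Big)^{4/7}+\Big(\omega\Big(\frac BM\Big)^\vartheta\frac{G^2L\Delta}T\Big)^{1/2}.$$

**Theorem 3.2 (Non-convex upper bound).** *Suppose Assumptions 1–4 hold, $N\mid B$ and $32\le n\le T$. There is a placement, depending only on the population and on $B,N,S,T,n$, for which $\eta=1/(L\tau n)$ gives*
$$\mathcal G_T\lesssim L\Delta n/T+\mathcal E(n).$$
*If $\sigma=0$ and $T\ge T_0(B,G^2/(L\Delta))$, a suitable $n$ gives $\mathcal G_T\lesssim\Phi_T$.*

## 4 LOWER BOUNDS FOR ALL PLACEMENTS

### 4.1 Overlap forces variance or bias

Call a population *$\varrho$-heterogeneous*, for $\varrho>0$, if $\|\pi_m-\bar\pi\|\ge\varrho$ for all $m$. Call it *two-cluster* if $\lfloor M/2\rfloor$ clients have $\pi_{m,1}\le0.1$ and the others have $\pi_{m,1}\ge0.9$. A two-cluster population has $\bar\pi_1\in[0.3,0.7]$ and is therefore $0.2$-heterogeneous.

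**Lemma 4.1 (Variance or bias).** *Suppose Assumption 4 holds. Take any placement and any interval $I$ of $\ell$ rounds.*

*(a) For a $\varrho$-heterogeneous population, either $\sum_Iv_t\ge\varrho^2/(16B\ell)$, or some unit vector $u$ satisfies $\langle u,x_t\rangle\ge\varrho/2$ for all $t\in I$.*

*(b) For a two-cluster population with $N\mid B$ and $\ell\ge B/N$, either $\sum_Iv_t\ge B/(1000N)$ or $\|\sum_Ix_t\|\ge\ell/25$.*

The proof is in Appendix C.1.

### 4.2 Convergence lower bounds

An *instance* consists of class losses on $\mathbb R^{D+3}$ and an initial point, with $\sigma=0$. Each bound below holds on a single instance **for all placements, all $\tau\ge1$ and all $0<\eta\le1/(L\tau)$**. In particular, the placement may be tuned to the losses and to the step size. Assumption 4 is in force, $L,G,\Delta>0$ are arbitrary, and $\kappa_0$ is a universal constant.

**Theorem 4.1 (PL lower bound).** *Let $N\mid B$. For every $D$ and $M$ there is a population with the following property. If $\kappa\ge\kappa_0$ and $T\ge T_0(B,D)\kappa^5$, some instance satisfying Assumptions 1–5, with initial gap at most $G^2/\mu$ in place of $\Delta$, has*
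$$\mathbb EF(w_T)-F^*\gtrsim\frac{G^2}\mu\Psi(T/\kappa).$$
*If only the first term of $\Psi$ is kept, every two-cluster population has this property.*

**Theorem 4.2 (Non-convex lower bound).** *Let $N\mid B$ and take the population of Theorem 4.1. If $T\ge T_0(B,D,G^2/(L\Delta))$, some instance satisfying Assumptions 1–4 has $\mathcal G_T\gtrsim\Phi_T$.*

**Theorem 4.3 (Every heterogeneous population).** *Take any $\varrho$-heterogeneous population and any stride $N<B$. The conclusions of Theorems 4.1 and 4.2 hold with the respective right-hand sides*
$$c\,\frac{G^2}\mu\Big(\frac\kappa T\Big)^{3/2}\qquad\text{and}\qquad c\,G^{4/5}\Big(\frac{L\Delta}T\Big)^{3/5}.$$
*Here $c=c(B,\varrho)>0$, and the thresholds $T_0$ depend on $\varrho$ instead of $D$.*

*Proof sketch.* Lemma 4.1 forces a strongly convex variable $z$ to fluctuate under every placement. This does not yet control the last iterate, because a placement could steer $z$ toward zero at time $T$. We therefore add a slow variable $y$ whose landscape develops ripples whenever $z$ is away from zero. Frequent fluctuations of $z$ trap $y$ far from its optimum. This makes the error persistent and supplies the sharp power of $\kappa$. Appendices C and D give the full proofs.

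## 5 A POPULATION ATTAINING THE BEST CASE

**Proposition 5.1.** *Let $D=2$, and let $M\ge T^{1/4}$ be a power of two. Let the $\pi_m$ be the vertices of a regular $M$-gon of radius $1/4$ centered at the barycenter of the simplex. Then the bounds involving $\mathcal E$ in Theorems 3.1 and 3.2 hold with $\Psi(n)$ replaced by $n^{-3/2}$ and with constants depending on $B$.*

*Proof.* Choose a power of two $K\in[2,M]$ with $n^{1/4}\le K\le2n^{1/4}$, and put $J=M/K$. Number the vertices $0,\dots,M-1$ cyclically. For $j=0,\dots,J-1$ in turn, list the vertices $j,j+J,\dots,j+(K-1)J$.

Neighbors in this placement are at most $2J$ vertices apart, so $v_t\lesssim B^2/K^2$. Each sublist is a regular $K$-gon with mean $\bar\pi$, so identity (5) below gives $U\lesssim K$. Thus $\omega\bar v/n+U^2/n^2\lesssim B^2n^{-3/2}$, and Lemma A.1 applies as in Appendix B. ∎

Take $\sigma=0$, with $n=T/\kappa$ in the PL case and $n=(G^2T/(L\Delta))^{2/5}$ otherwise. This shows that both exponents in Theorem 4.3 are attained.

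## 6 CONCLUSION

For large label-skewed populations with exact gradients, placement alone improves the exponents of subsampled Cycwin-FL from $1$ and $1/2$ to $4/3$ and $4/7$. When the stride is a proper divisor of the window size, no placement does better in the worst case. The lower bounds concern constant step sizes. They do not cover servers that skip mixed windows or use control variates. We have not optimized the dependence on $D$ or the horizon requirement $\kappa^5$.

## A CONVERGENCE UNDER A GIVEN PLACEMENT

Put $\bar G=G\sqrt{D+1}$. If the coordinates of $x$ sum to zero, Assumption 3 gives $\|\sum_jx_j\nabla f_j(w)\|\le\bar G\|x\|$. Define
$$s_t^2=\bar G^2\omega v_t+\frac{\sigma^2}{\tau S},\qquad\bar s^2=\frac1T\sum_{t<T}s_t^2,\qquad Q=\bar G^2U^2+G^2+\sigma^2.$$
In the appendices, $C$ denotes universal constants.

**Lemma A.1.** *Suppose Assumptions 1–3 hold and $1/T\le32Lh\le1$. Then*
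$$\mathcal G_T\le C\big(\Delta/(hT)+Lh\bar s^2+L^2h^2Q\big).$$
*If Assumption 5 also holds, then*
$$\mathbb EF(w_T)-F^*\le e^{-\mu hT/2}\Delta+C\big(Lh^2T\bar s^2+L^2h^2Q/\mu\big).$$

*Proof.* Let $\Pi_0=\lfloor1/(32Lh)\rfloor$. Split the rounds into blocks with lengths $\Pi\in[\Pi_0,2\Pi_0)$, so that $1/64\le Lh\Pi\le1/16$. Fix a block, renumber its rounds from $0$, and condition on the history before it. Let $w$ be its first model, $\nabla=\nabla F(w)$, and $V=\sum_{t<\Pi}s_t^2$. Write $\operatorname{avg}$ for the average over selected clients and local steps, and set
$$\mathcal D=\frac1\Pi\sum_{t<\Pi}\mathbb E\operatorname{avg}\|w_m^{t,l}-w\|^2.$$

For $0\le t\le\Pi$ we have
$$w_t-w=-h(t\nabla+U_t+Y_t+E_t),\tag{2}$$
where the three error terms are as follows.

- $U_t=\sum_{i<t}\sum_jx_{i,j}\nabla f_j(w)$ is the accumulated window bias, and $\|U_t\|\le\bar GU$.
- $Y_t$ accumulates the sampling errors $\sum_j(X_i-x_i)_j\nabla f_j(w)$ and the averaged mini-batch errors. It is a martingale with $\mathbb E\|Y_t\|^2\le V$.
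- $E_t=\sum_{i<t}\operatorname{avg}(\nabla F_m(w_m^{i,l})-\nabla F_m(w))$, and $\mathbb E\|E_t\|^2\le\Pi^2L^2\mathcal D$.

Split each local gradient into $\nabla$, $\nabla F_m(w)-\nabla$, its mini-batch error, and $\nabla F_m(w_m^{t,l})-\nabla F_m(w)$. This bounds the block average of $\mathbb E\operatorname{avg}\|w_m^{t,l}-w_t\|^2$ by $4h^2(\|\nabla\|^2+G^2+\sigma^2+L^2\mathcal D)$. Together with (2), it gives
$$\mathcal D\le16h^2\Pi^2(\|\nabla\|^2+L^2\mathcal D)+8h^2(Q+V).$$
Since $16L^2h^2\Pi^2\le1/16$, we obtain
$$L^2\mathcal D\le\tfrac1{15}\|\nabla\|^2+9L^2h^2(Q+V).\tag{3}$$

Let $b=(U_\Pi+E_\Pi)/\Pi$. By (3) and $1/\Pi\le64Lh$, we have $\mathbb E\|b\|^2\le\frac2{15}\|\nabla\|^2+CL^2h^2(Q+V)$. Smoothness, $\mathbb EY_\Pi=0$ and Young's inequality now give
$$\begin{aligned}\mathbb EF(w_\Pi)-F(w)&\le-h\Pi\big(\tfrac{13}{32}\|\nabla\|^2-\tfrac{19}{32}\mathbb E\|b\|^2\big)+\tfrac32Lh^2V\\&\le-\tfrac14h\Pi\|\nabla\|^2+C(Lh^2V+\Pi L^2h^3Q).\end{aligned}\tag{4}$$

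By (2) and (3), every round of the block satisfies $\mathbb E\|\nabla F(w_t)\|^2\le3\|\nabla\|^2+CL^2h^2(Q+V)$. Summing this over all rounds and telescoping (4) proves the first claim.

Under Assumption 5, (4) contracts the gap by the factor $1-\mu h\Pi/2$. Unroll this recursion over the blocks, whose lengths we denote by $\Pi_i$. The $V$ terms sum to at most $CLh^2T\bar s^2$. For the $Q$ terms, use $\sum_ih\Pi_i\prod_{j>i}(1-\mu h\Pi_j/2)\le2/\mu$. ∎

## B PROOFS OF THE UPPER BOUNDS

For $i\le i'$, let $\Xi(i,i')$ be the sum of $\pi_m-\bar\pi$ over the positions $i,\dots,i'-1$, counted with multiplicity. Full laps contribute zero. If $N\mid B$, splitting each window into pieces of length $N$ gives
$$\sum_{i=t}^{t'-1}x_i=\frac1B\sum_{j=0}^{B/N-1}\Xi\big((t+j)N,(t'+j)N\big),\qquad\text{so}\qquad\Big\|\sum_{i=t}^{t'-1}x_i\Big\|\le\frac{\max\|\Xi\|}N.\tag{5}$$

*Proof of Lemma 3.1.* We use two classical facts.

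- There is a surjection $\Gamma:[0,1]\to[0,1]^D$ with $\|\Gamma(s)-\Gamma(s')\|\le C_D|s-s'|^{1/D}$ (Milne, 1980).
- Vectors of norm at most $1$ in a $D$-dimensional space that sum to zero can be ordered so that all partial sums have norm at most $D$ (Grinberg & Sevastyanov, 1980).

For each client, choose a $\Gamma$-preimage of its first $D$ coordinates. Sort the clients by these preimages $p_1\le\dots\le p_M$. Cut the sorted list into $\lceil M/K\rceil$ consecutive runs of at most $K$ clients. The run sums of $\pi_m-\bar\pi$ have norm at most $\sqrt2K$, lie in a $D$-dimensional space, and add to zero. Lay the runs around the circle in the order supplied by the second fact.

Every prefix sum then has norm at most $\sqrt2(D+1)K$. Hence $\max\|\Xi\|\lesssim K$, and (5) gives $U\lesssim K/N$ for every rotation of this placement.

Now consider all $M$ possible starting positions of a window. At most $B\lceil M/K\rceil$ of these windows cross a junction between runs, and each has variance at most $1$. Every other window consists of sorted clients $i,\dots,i+B-1$, so its variance is $\lesssim(p_{i+B-1}-p_i)^\vartheta$. Since $\sum_i(p_{i+B-1}-p_i)\le B$, Jensen's inequality shows that the average variance over all $M$ windows is $\lesssim B/K+(B/M)^\vartheta$.

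Under a uniformly random rotation, this average equals the expectation of $\bar v$. Some rotation therefore satisfies the bound. ∎

*Proof of Theorems 3.1 and 3.2.* Apply Lemma 3.1 with $K=\lceil(\omega BN^2n)^{1/3}\rceil$. Then
$$\bar s^2/n+Q/n^2\lesssim\mathcal E(n).$$
For Theorem 3.1, take $n=T/\kappa$, so that $Lh=4\log T/n$, and apply Lemma A.1. For Theorem 3.2, apply it with $Lh=1/n$.

For the last claim of Theorem 3.2, let $n_T$ be the unique solution of $L\Delta n/T=G^2\Psi(n)$. At $n_T$, each of the two terms of $G^2\Psi$ is at most the left side, and one is at least half of it. Solving these inequalities gives
$$L\Delta n_T/T=G^2\Psi(n_T)\asymp\Phi_T.\tag{6}$$
Thus $n_T$ lies between multiples of $T^{3/7}$ and $T^{1/2}$, with coefficients depending only on $B$ and $G^2/(L\Delta)$. For large $T$ we have $\max\{32,B^2\}\le n_T\le T$, and we take $n=n_T$. ∎

## C TECHNICAL LEMMAS FOR OVERLAPPING WINDOWS

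### C.1 Proof of Lemma 4.1

(a) Every $m\in\mathcal A_t$ satisfies $\|\pi_m-\bar\pi-x_t\|\le\sqrt{Bv_t}$. Consecutive windows share a client, so $\|x_{t+1}-x_t\|\le\sqrt{Bv_t}+\sqrt{Bv_{t+1}}$. Fix a client $m$ in the first window of $I$. If the first alternative fails, then for every $t\in I$,
$$\|x_t-(\pi_m-\bar\pi)\|\le2\sum_{i\in I}\sqrt{Bv_i}\le2\Big(B\ell\sum_{i\in I}v_i\Big)^{1/2}<\frac\varrho2.$$
Take $u$ in the direction of $\pi_m-\bar\pi$.

(b) Let $k=B/N\ge2$. The window mean $\xi_t=x_{t,1}+\bar\pi_1$ changes by at most $1/k$ per round. Call round $t$ *mixed* if $\xi_t\in[0.2,0.8]$. A mixed round has $v_t\ge0.01$ and $|x_{t,1}|\le0.5$.

If the first alternative fails, $I$ contains fewer than $k/10$ mixed rounds. A passage between $\xi<0.2$ and $\xi>0.8$ requires at least $0.6k-1\ge k/10$ mixed rounds, so none occurs in $I$. On the unmixed rounds, $x_{t,1}$ therefore has a fixed sign and magnitude at least $0.1$. Hence $|\sum_Ix_{t,1}|\ge0.1\ell-0.06k\ge\ell/25$. ∎

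### C.2 Fluctuation profiles

Let $n_0$ be a positive integer. A function $R:[n_0,\infty)\to[100,\infty)$ is a *profile* of the population if two conditions hold.

- The ratio $R(n)^2/n$ is non-increasing and at most $1$.
- For each integer $n\ge n_0$, there is an integer $1\le\ell\le\sqrt n$ such that, under every placement, every interval $I$ of $\ell$ rounds satisfies
$$\omega\sum_Iv_t\ge\frac{R(n)^2\ell}n\qquad\text{or}\qquad\Big\|\sum_Ix_t\Big\|\ge R(n).\tag{7}$$

**Lemma C.1.** *Suppose Assumption 4 holds.*

*(a) Every $\varrho$-heterogeneous population has a profile $cn^{1/4}$, where $c\le1$ and $n_0$ depend only on $B,\varrho$.*

*(b) If $N\mid B$, every two-cluster population has the profile $\frac1{100}(\omega Bn/N)^{1/3}$, with $n_0=n_0(B)$.*

*(c) If $N\mid B$, some two-cluster population has a profile $c_Dn\sqrt{\Psi(n)}$, with $c_D\le1$ and $n_0=n_0(B,D)$.*

*Proof.* In each case $R(n)^2/n$ is non-increasing. The requirements $100\le R(n)\le\sqrt n$, and the bounds on $\ell$ used below, hold once $n_0$ is large. It remains to check (7).

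For (a), apply Lemma 4.1(a) with $\ell=\lceil n^{1/4}\rceil$ and $c^2\le\omega\varrho^2/(64B)$.

For (b), put $R_1=(\omega Bn/N)^{1/3}$ and apply Lemma 4.1(b) with $\ell=\lceil R_1\rceil\le2R_1$.

For (c), each of the two cluster regions contains a $D$-dimensional ball of radius depending only on $D$. We can therefore choose a two-cluster population whose pairwise distances are at least some $s\gtrsim M^{-1/D}$.

Writing $v_t$ as half the mean squared pairwise distance gives $v_t\ge s^2/4$. By Markov's inequality, at least $B/2$ clients of a window lie within $\sqrt{2v_t}$ of its mean. Comparing the volumes of their disjoint balls of radius $s/2$ gives $B/2\le(5\sqrt{v_t}/s)^D$. Thus
$$v_t\gtrsim(B/M)^{2/D}.\tag{8}$$

Write $n^2\Psi(n)=R_1^2+R_2^2$, where $R_2^2=\omega(B/M)^\vartheta n$. It suffices to verify (7) for a small multiple of $\max\{R_1,R_2\}$.

- If $R_1\ge R_2$, use (b).
- If $R_2>R_1$ and $D\ge2$, use (8) with $\ell=1$.
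- If $R_2>R_1$ and $D=1$, then $M/N<R_1$. Take $\ell=26\lceil M/N\rceil\le52R_1$. An arc or its complement has at most $M/2$ clients, so $\max\|\Xi\|\le M$. By (5), $\|\sum_Ix_t\|\le M/N<\ell/25$. Lemma 4.1(b) then gives $\omega\sum_Iv_t\ge\omega B/(1000N)\ge R_2^2\ell/(52000n)$. ∎

### C.3 Fluctuations occur in a constant fraction of rounds

For $a\in(0,1/2]$, define
$$\zeta_0=0,\qquad\zeta_{t+1}=(1-a)\zeta_t+X_t.$$

**Lemma C.2.** *Let $R=R(n)$ be the value of a profile at an integer $n\ge n_0$, and suppose $an\le1/6$. Given any history before round $t_0$, the expected number of $t\in[t_0,t_0+4n)$ with $\|\zeta_t\|\ge R/12$ is at least $n/32$.*

*Proof.* For $t\ge t_0$, let
$$W_{t,d}=\zeta_{t+d}-(1-a)^d\zeta_t=\sum_{j<d}(1-a)^{d-1-j}X_{t+j}.$$
This variable is independent of the history before $t_0$. If $\|W_{t,d}\|\ge R/6$, then $\zeta_t$ or $\zeta_{t+d}$ has norm at least $R/12$. Take $\ell$ from (7), and call $t\in[t_0+n,t_0+2n)$ *quiet* if the first alternative fails on $[t,t+\ell)$.

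*Case 1: at least $n/2$ times are quiet.* For a quiet $t$, the second alternative gives $\|\mathbb EW_{t,\ell}\|\ge R-a\ell^2\ge R-1$. Also $\operatorname{Var}W_{t,\ell}\le R^2/\sqrt n\le R^2/16$. By Chebyshev's inequality, $\|W_{t,\ell}\|\ge R/4$ with probability at least $3/4$. Each round belongs to at most two pairs $\{t,t+\ell\}$, so the expected count is at least $3n/16$.

*Case 2: at least $n/2$ times are not quiet.* Each round lies in at most $\ell$ of their intervals. The total sampling variance on $[t_0+n,t_0+3n)$ is therefore at least $R^2/2$. For $t\in[t_0,t_0+n)$, the sum $W=W_{t,3n}$ covers this range with weights at least $1-3an\ge1/2$. Hence $\nu\triangleq\operatorname{Var}W\ge R^2/8\ge1$.

Let $W'$ be an independent copy of $W$. Then $W-W'$ is a sum of independent symmetric vectors of squared norm at most $2$. Expanding its moments gives
$$\mathbb E\|W-W'\|^2=2\nu,\qquad\mathbb E\|W-W'\|^4\le3(2\nu)^2+4\nu\le16\nu^2.$$
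The Paley–Zygmund inequality yields $\mathbb P(\|W-W'\|^2\ge\nu)\ge1/16$. Since $\sqrt\nu/2\ge R/6$, we get $\mathbb P(\|W\|\ge R/6)\ge1/32$. The $n$ pairs $\{t,t+3n\}$ are disjoint, which proves the claim. ∎

## D PROOFS OF THE LOWER BOUNDS

**Proposition D.1.** *Suppose Assumption 4 holds, and the population is $\varrho$-heterogeneous with a profile $R$ on $[n_0,\infty)$. There are universal constants $\kappa_0,c>0$ and a threshold $n_1=n_1(B,\varrho,n_0)$ with the following property. Let*
$$\kappa\ge\kappa_0,\qquad n_*\triangleq T/\kappa\ge n_1,\qquad g\triangleq GR(n_*)/n_*.$$
*Then some instance satisfies Assumptions 1–5 with $\Delta=g^2/\mu$ and has*
$$\mathbb E\|\nabla F(w_t)\|^2\ge cg^2$$
*for all placements, all $\tau$, all $0<\eta\le1/(L\tau)$ and all $t\in[T/2,T]$. If $n_*\ge n_1\kappa^4$, it also has $\mathbb EF(w_t)-F^*\ge cg^2/\mu$.*

### D.1 The instance

Let $\varepsilon\le1/24$ be a universal constant, to be fixed in Section D.3 before $\kappa_0$. Put $r=g/(400L)$ and $\psi(z)=\|z\|^2/(1+\|z\|^2)$. For $z\in\mathbb R^{D+1}$ and $y,y'\in\mathbb R$, define
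$$F(z,y,y')=\frac L4\|z\|^2+\mu(y^2+y'^2)+\varepsilon Lr^2\,\psi(z/r)\cos(y/r),$$
$$f_j=F-\frac G2\langle e_j-\bar\pi,z\rangle,$$
where $e_j$ is the $j$th basis vector. Then $F_m=F-\frac G2\langle\pi_m-\bar\pi,z\rangle$. The $F_m$ average to $F$, and Assumption 3 holds.

Direct differentiation gives
$$\psi(z)\le\min\{1,\|z\|^2,\|z\|/2\},\qquad\|\nabla\psi(z)\|\le\min\{1,2\|z\|\},\qquad\|\nabla^2\psi\|\le2.$$
The Hessian of $F$ therefore has norm at most $L/2+3\varepsilon L\le L$ when $\kappa\ge4$. With $Y=(y,y')$, we also have
$$\tfrac L8\|z\|^2+\mu\|Y\|^2\le F\le\tfrac{3L}8\|z\|^2+\mu\|Y\|^2,\qquad\|\nabla_zF\|\ge\tfrac L4\|z\|.\tag{9}$$
In particular, $F^*=0$.

Next, $\|\nabla_YF-2\mu Y\|\le\varepsilon L\|z\|/2\le\|\nabla_zF\|/4$, so $4\mu^2\|Y\|^2\le\frac{17}{16}\|\nabla F\|^2$. By (9),
$$F\le\Big(\frac6\kappa+\frac{17}{64}\Big)\frac{\|\nabla F\|^2}\mu.$$
Thus Assumption 5 holds for $\kappa\ge26$.

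Let $y_0$ be the largest multiple of $2\pi r$ not exceeding $\varepsilon\kappa r/2^{13}$. For large $\kappa_0$, we have $y_0\ge\varepsilon\kappa r/2^{14}$. Start at $w_0=(0,y_0,y_0)$. Then $F(w_0)=2\mu y_0^2\le g^2/\mu$, and $\mu y_0^2$ is at least a universal multiple of $g^2/\mu$. By (9) and the PL inequality, both conclusions of the proposition follow whenever $\mathbb E\|Y_t\|$ is at least a universal multiple of $y_0$.

Put $a_l=1-(1-\eta L/2)^l$ and $a=a_\tau$. Then $Lh/4\le a\le Lh/2\le1/2$. The ripple term contributes at most $\varepsilon Lr$ to $\nabla_zF$, so
$$\big\|z_m^{t,l}-(1-a_l)z_t-a_l\tfrac GL(\pi_m-\bar\pi)\big\|\le2a_l\varepsilon r.$$
Averaging at $l=\tau$ and inducting on $t$ gives the first bound below. Substituting it back gives the second:
$$\Big\|z_t-\frac{aG}L\zeta_t\Big\|\le2\varepsilon r,\qquad\|z_m^{t,l}\|\ge\frac{aG}L\Big(\frac{\|\zeta_t\|}2-\sqrt2\Big)-2\varepsilon r.\tag{10}$$

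### D.2 Small step sizes

Suppose $a\le1/n_*$. Then $\mu hT\le4$. For all $t\le T$, it follows that $y'_t=(1-2\mu\eta)^{\tau t}y_0\ge e^{-16}y_0$.

### D.3 Intermediate step sizes

Suppose $1/n_*<a\le(n_0^3n_*)^{-1/4}$, and set $n=\max\{n_0,\lfloor1/(6a^2n_*)\rfloor\}$. For $n_*\ge6^4n_0$, checking the two branches of the maximum gives
$$an\le\frac16,\qquad a^2n\ge\frac1{12n_*},\qquad a^4n^3\le\frac1{n_*}.\tag{11}$$
In particular, $n\le n_*$. Since $R(n)^2/n$ is non-increasing, $aR(n)\ge R(n_*)/(4n_*)$.

Call round $t$ *active* if $\|\zeta_t\|\ge R(n)/12$. By (10) and $R(n)\ge100$, every local iterate in an active round satisfies
$$\|z_m^{t,l}\|\ge\frac{aGR(n)}{48L}-r\ge\frac g{192L}-r\ge r.$$
Therefore $\psi(z_m^{t,l}/r)\ge1/2$ throughout that round.

A local step updates $y$ by
$$y\leftarrow(1-2\mu\eta)y+\eta\varepsilon Lr\,\psi(z/r)\sin(y/r).$$
Both this update and averaging preserve the inequality $2\mu|y|\le\varepsilon Lr$. Each local step thus moves $y$ by at most $2\eta\varepsilon Lr$.

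Divide the rounds into stretches of length $4n$. During a stretch, all server and local values of $y$ stay within
$$\delta\triangleq8nh\varepsilon Lr\le32\varepsilon an\,r\le r/4$$
of the value at its start.

Suppose a stretch starts at $y\in[0,y_0]$ with $\sin(y/r)>1/2$. All its iterates then have sine at least $1/4$ and value at most $2y_0$. Let $d$ be the change in $y$ over the stretch. By Lemma C.2,
$$\mathbb E[d\mid\text{past}]\ge\frac n{32}\cdot\frac{h\varepsilon Lr}8-16nh\mu y_0\ge\frac{nh\varepsilon Lr}{512}=\frac\delta{4096}.\tag{12}$$
So in these regions, $y$ moves away from the optimum on average.

We use a potential that varies only in these regions. Let $\beta(y)=\max\{\sin(y/r)-\frac12,0\}$ on $[0,y_0]$ and $\beta=0$ elsewhere. This function is $(1/r)$-Lipschitz. Put
$$H(y)=\int_0^y\beta(s)^3\,ds.$$
Then $H$ is $1$-Lipschitz and $0\le H(y)\le|y|$. By periodicity, $H(y_0)=c_1y_0$ for a universal $c_1>0$.

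Write $q=\delta/r$ and $\beta=\beta(y)$. For $|d|\le\delta$,
$$H(y+d)-H(y)\ge\beta^3d-3\delta q(\beta+q)^2.$$
Inequality (12) applies whenever $\beta>0$. The conditional expected change of $H$ over any full stretch is therefore at least
$$\delta\big[\beta^3/4096-3q(\beta+q)^2\big]\ge-C\delta q^3=-Crq^4.$$
Here we used that $s^3/4096-3(s+1)^2$ is bounded below on $s\ge0$.

There are at most $T/n$ full stretches. By (11), their total expected loss is at most
$$C\varepsilon^4r\,a^4n^3T\le C\varepsilon^4\kappa r.$$
Since $y_0\ge\varepsilon\kappa r/2^{14}$, we can fix a universal $\varepsilon$ that makes this at most $c_1y_0/4$. A final incomplete stretch loses at most $\delta\le r/4$, which is at most $c_1y_0/4$ for large $\kappa_0$. Hence
$$\mathbb E|y_t|\ge\mathbb EH(y_t)\ge c_1y_0/2\qquad\text{for all }t\le T.$$

### D.4 Large step sizes

Suppose $a>(n_0^3n_*)^{-1/4}$. Let $\lambda=\log(16/\varrho)$ and $\ell=\lceil\lambda/a\rceil$. For large $n_1$ we have $\ell\le T/2\le t$. Also $e^{-2\lambda-1}\le(1-a)^\ell\le\varrho/16$. Apply Lemma 4.1(a) to the rounds $[t-\ell,t)$.

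In its first alternative,
$$\operatorname{Var}(a\zeta_t)\ge a^2(1-a)^{2\ell}\frac{\omega\varrho^2}{16B\ell}.$$
In its second,
$$\langle u,\mathbb E[a\zeta_t]\rangle\ge\frac\varrho2\Big(1-\frac\varrho{16}\Big)-\frac{\sqrt2\varrho}{16}\ge\frac\varrho4.$$
In both cases $\mathbb E\|a\zeta_t\|^2\ge c_2a^3$ for some $c_2=c_2(B,\varrho)>0$.

The definition of a profile gives $g^2\le G^2/n_*$. By (10),
$$L^2\,\mathbb E\|z_t\|^2\ge\tfrac12c_2G^2a^3-g^2\ge\big(\tfrac12c_2n_0^{-9/4}n_*^{1/4}-1\big)g^2.$$
For large $n_1$, this is at least $g^2$ when $n_*\ge n_1$, and at least $\kappa g^2$ when $n_*\ge n_1\kappa^4$. Both conclusions now follow from (9). This completes the proof of Proposition D.1. ∎

### D.5 Proofs of Theorems 4.1–4.3

For Theorem 4.1, apply Proposition D.1 to the population of Lemma C.1(c), for which $g^2=c_D^2G^2\Psi(T/\kappa)$. The condition $n_*\ge n_1\kappa^4$ reads $T\ge n_1\kappa^5$, and the initial gap is at most $g^2/\mu\le G^2/\mu$. Lemma C.1(b) gives the statement about all two-cluster populations in the same way.

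For Theorem 4.2, take $n_T$ from (6) and apply the proposition with $\mu=Ln_T/T$. Both $n_*=n_T$ and $\kappa=T/n_T$ exceed their thresholds for large $T$. By (6), $g^2=c_D^2\mu\Delta\asymp\Phi_T$, so the initial gap is at most $\Delta$. Averaging the gradient bound over $T/2\le t<T$ proves the theorem.

For Theorem 4.3, Lemma C.1(a) gives $g^2=c^2G^2n_*^{-3/2}$. The PL bound follows with $n_*=T/\kappa$. For the non-convex bound, take $n_*=(G^2T/(L\Delta))^{2/5}$ and $\mu=Ln_*/T$. Then $g^2=c^2\mu\Delta=c^2G^{4/5}(L\Delta/T)^{3/5}$, and we conclude as for Theorem 4.2. ∎
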